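# On the Smallest Possible Impact of Dataset Shifts on Explanations: A Quarter-Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retraining a model on shifted data can change the explanations that its users were asked to act on. Earlier work gives sufficient conditions for this change to be small, under strong assumptions on the loss landscape. We determine how small it can be made. Suppose that the training set drifts by $\delta$ per round in Hungarian distance, that an arbitrary procedure retrains a network of bounded path-norm in each round, and that the deployed network must stay within $\varepsilon$ of the retrained one in training objective. We prove that the optimal worst-case shift of gradient explanations per round is of exact order $\delta/(\delta+\varepsilon)^{3/4}$. A deterministic update rule attains this rate for ReLU and softplus networks of any depth, width and input dimension, with no assumption on the optimizer or the landscape. No rule does better, even with unlimited computation and knowledge of future data. For wide one-hidden-layer ReLU networks, ordinary fine-tuning with weight decay obeys the same sharp $\delta^{1/4}$ law.

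## 1 Introduction

A feature attribution is useful to its recipient only while the model continues to behave as described. An applicant who is told to reduce their debt may need a year to do so, and the lender may retrain its model many times in that year. The lender could keep its explanations valid by freezing the model, but would lose accuracy as the data drift. It therefore needs to know how much explanations must change if the model is to remain accurate.

Meyer, Ley, Srinivas and Lakkaraju [1] studied this problem by relating explanation shift to the Hungarian distance between training sets. They bound the parameter shift by a square root of this distance plus a constant, assuming a locally quadratic loss with a unique minimizer. They then convert parameter shift into explanation shift, with an explicit constant for one hidden layer, Gaussian inputs and smooth activations. This leaves out deep ReLU networks and optimizers that miss the global minimum. As the authors note, it also says nothing about what is necessary.

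We remove these restrictions and prove a matching lower bound. With drift $\delta$ per round and tolerance $\varepsilon$ in the training objective, the best achievable long-run explanation shift per round is
$$\Theta\!\left(\frac{\delta}{(\delta+\varepsilon)^{3/4}}\right).$$
Our contributions are the following.

1. We give an update rule that wraps any training procedure and attains this rate (§3.1–3.2). Depth and dimension affect only the sample size needed, and width plays no role.
2. We prove that no sequence of networks of any depth achieves a better rate, already in dimension four (§3.3).
3. We settle the dependence on $\delta$ in the fine-tuning question of [1] for wide one-hidden-layer ReLU networks. The exponent is exactly $1/4$ (§3.4).

## 2 Related Work

**Explanation Stability.** The closest work is [1], from which we take the question and the ways of measuring dataset shift and explanation shift. Ye and Farnia [2] study the algorithmic stability of saliency maps and the fidelity lost by smoothing them. Models with nearly equal predictions can have very different attributions [3, 4], and collinearity obstructs stable feature rankings [5]. Recent work measures or repairs explanations under drift empirically [6, 7]. We know of no earlier matching bounds on explanation shift in terms of dataset shift and accuracy.

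**Prediction Stability.** Jiang et al. [8] show that mixing with the old model is the Bayes-optimal way to meet a budget on prediction churn. Eaton et al. [9] bound the disagreement of two models through the loss of their average. Roth et al. [10] charge disagreements against decreases in loss. Our update rule uses these ideas, which concern predictions only. Block et al. [11] stabilize nonconvex learning by random perturbation, given an oracle for global minimization. We need neither the perturbation nor the oracle.

**Analytical Tools.** Delalande and Mérigot [12] control gradients by values for convex functions, with dimension-dependent constants. Our Lemma 3 instead combines a form of Kato's inequality [13] with a test-function argument in the style of Boccardo and Gallouët [14]. We also use the path-norm [15], the peeling argument of Golowich et al. [16], Maurey's sampling method [17], and the width reduction of Rosset et al. [18]. The lower bound uses a dual certificate, as in sparse deconvolution [19].

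## 3 Theoretical Analysis

We study the following question.

> Among all ways of updating a network that keep it about as accurate as a freshly retrained one, how slowly can its explanations be made to change?

We consider binary classification with the cross-entropy loss $\ell(t,y)=\log(1+e^t)-yt$, where $y\in\{0,1\}$. A network $f:\mathbb R^d\to\mathbb R$ predicts the probability $p_f=S\circ f$, where $S(t)=1/(1+e^{-t})$. Its explanation at $x$ is $\nabla p_f(x)$. Writing $|\cdot|$ for the Euclidean norm, the *explanation shift* for a population $\rho$ of users is
$$\mathcal E_\rho(f,g)=\mathbb E_{x\sim\rho}\,|\nabla p_f(x)-\nabla p_g(x)|.$$

Each activation $\sigma$ is a ReLU or a softplus $\sigma_\beta(t)=\beta^{-1}\log(1+e^{\beta t})$, and may vary from unit to unit. All of these satisfy $t_+\le\sigma(t)\le t_++\sigma(0)$.

**Definition 1.** Networks and their *path-norm* $P$ are defined recursively.

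- The function $z=\sigma(w\cdot x+b)$ is a unit, with $P(z)=|w|+|b|+\sigma(0)$.
- A finite combination of units $f=\sum_ja_jz_j$ is a network, with $P(f)=\sum_j|a_j|P(z_j)$.
- If $g$ is a network, then $z=\sigma(g)$ is a unit, with $P(z)=P(g)+\sigma(0)$.

The depth is the largest number of nested activations. We write $\mathcal F_{B,L}$ for the networks with $P\le B$ and depth at most $L$.

Biases in later layers are weights on the constant unit $(0\cdot x+1)_+$. By induction, $f$ is $P(f)$-Lipschitz and $|f(x)|\le P(f)(1+|x|)$. The mixture $(1-s)f+sg$ places two networks side by side and has path-norm $(1-s)P(f)+sP(g)$, so $\mathcal F_{B,L}$ is closed under mixing. Weight decay controls $P$: a bias-free ReLU network with $l$ weight matrices has $P\le\prod_i\|W_i\|_F\le(|\theta|^2/l)^{l/2}$.

For a fixed $\lambda\ge0$, the *objective* on a dataset $D$ is
$$J_D(f)=\mathbb E_D\,\ell(f(x),y)+\lambda P(f).$$
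When $\lambda=0$, this is the training loss. Our analysis never compares parameters, and proceeds in three steps:

1. In §3.1, we bound the *prediction shift* by the dataset shift.
2. In §3.2, we bound the *explanation shift* by the prediction shift.
3. In §3.3, we show that the resulting rate is optimal.

Complete proofs are in Appendix A.

### 3.1 Bounding the Prediction Shift

We use the averaged Hungarian distance of [1], extended to allow labels to change.

**Definition 2.** For datasets $D=\{(x_i,y_i)\}_{i=1}^n$ and $D'=\{(x_i',y_i')\}_{i=1}^n$, let
$$d(D,D')=\min\frac1n\sum_{i=1}^n\Big(|x_i-x'_i|+|y_i-y'_i|\big(1+\min\{|x_i|,|x'_i|\}\big)\Big),$$
where the minimum is over reorderings of $D'$.

The loss is $1$-Lipschitz in $t$, and $|\ell(t,1)-\ell(t,0)|=|t|$. Hence
$$|J_D(f)-J_{D'}(f)|\le P(f)\,d(D,D').\tag{1}$$

Datasets $D_0,\dots,D_T$ arrive in sequence, with average drift $\frac1T\sum_td(D_{t-1},D_t)\le\delta$ for some $\delta>0$. Write $J_t=J_{D_t}$. In round $t$, a training procedure supplies a *candidate* $g_t\in\mathcal F_{B,L}$. We assume nothing else about it. In particular, it may change its seed, optimizer and architecture in every round.

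**Lazy merging with tolerance $\varepsilon\ge0$.** Deploy $f_0=g_0$. In round $t\ge1$:

- If $J_t(f_{t-1})\le J_t(g_t)+\varepsilon$, keep $f_t=f_{t-1}$.
- Otherwise *merge*: deploy $f_t=(1-s)f_{t-1}+sg_t$, where $s\in[0,1]$ minimizes $J_t$.

A merge is a convex problem in one variable.

**Lemma 1.** *Let $G_t=J_t(f_{t-1})-J_t(f_t)\ge0$. Then:*

1. *In every round, $J_t(f_t)\le J_t(g_t)+\varepsilon$.*
2. *In every round with a merge, $G_t>\varepsilon$ and $G_t\ge2\,\mathbb E_{D_t}(p_{f_t}-p_{f_{t-1}})^2$.*
3. *The total gain satisfies $\sum_{t=1}^TG_t\le J_0(f_0)-J_T(f_T)+B\delta T$.*

*Proof Idea.* Convexity along the segment makes every change in predictions decrease the objective. By (1), the drift can restore only $B\delta$ of this decrease per round. ∎

To pass from training points to users, we need the users to be represented in the data.

**Definition 3.** A dataset $D$ *covers* $\rho$ with error $\eta$ if
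$$\mathbb E_\rho(p_f-p_g)^2\le2\,\mathbb E_D(p_f-p_g)^2+\eta\qquad\text{for all }f,g\in\mathcal F_{B,L}.$$

**Lemma 2.** *Suppose that at least half of the $n$ inputs of $D$ form an i.i.d. sample from $\rho$, and let $r^2=1+\mathbb E_\rho|x|^2$. With probability at least $1-\zeta$, $D$ covers $\rho$ with error*
$$\eta=C\,\frac{Br\sqrt L+\sqrt{\log(1/\zeta)}}{\sqrt n},$$
*where $C$ is an absolute constant. The labels and the remaining inputs are arbitrary.*

A union bound covers all $T$ rounds, whatever the dependence between them.

### 3.2 Bounding the Explanation Shift

Values of a function cannot constrain its gradient in a direction in which the population has no spread. We measure spread as follows. Let $\mathcal T$ be the set of $C^1$ functions $\varphi:\mathbb R^d\to[-1,1]$ with bounded gradient.

**Definition 4.** The *roughness* of a distribution $\rho$ with a density is
$$\kappa(\rho)=\sup\{\mathbb E_\rho[u\cdot\nabla\varphi]:\ |u|=1,\ \varphi\in\mathcal T\}.$$

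By Gaussian integration by parts, $\kappa\le1$ for $\mathcal N(0,I)$ in every dimension. More generally, $\kappa\le1/s$ for any distribution to which $\mathcal N(0,s^2I)$ noise has been added.

**Lemma 3.** *Any two networks with path-norm at most $B$ satisfy*
$$\mathcal E_\rho(f,g)^2\le\pi\,\kappa(\rho)\,B\,\|p_f-p_g\|_{L^2(\rho)}.$$

*Proof Idea.* A convex activation with slope in $[0,1]$ cannot increase the total mass of $\operatorname{div}(\rho\nabla f)$. This mass is therefore at most $\kappa P(f)$ at every depth. Testing it against a bounded function of $p_f-p_g$ gives the inequality. ∎

We can now state the upper bound.

**Theorem 1.** *Suppose that each $D_t$ covers a population $\rho_t$ with error $\eta$, and that $\kappa(\rho_t)\le\kappa$. Let*
$$v=B\delta+\frac{(J_0(f_0)-J_T(f_T))_+}{T},\qquad M=\max\{v,\varepsilon\}.$$
*For any candidates in $\mathcal F_{B,L}$, lazy merging deploys networks in $\mathcal F_{B,L}$ with $J_t(f_t)\le J_t(g_t)+\varepsilon$ in every round, and*
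$$\frac1T\sum_{t=1}^T\mathcal E_{\rho_t}(f_{t-1},f_t)\le\sqrt{\pi\kappa B}\;\frac vM\,(M+\eta)^{1/4}.\tag{2}$$

Note that $v\le B\delta+J_0(g_0)/T$. Thus, when $\eta\le\max\{B\delta,\varepsilon\}$, the long-run shift per round is at most
$$2.2\,\sqrt{\kappa B}\;\frac{B\delta}{\max\{B\delta,\varepsilon\}^{3/4}}.$$

*Proof Idea.* A merge moves explanations by $O((G_t+\eta)^{1/4})$. There are at most $vT/M$ merges, and their gains sum to at most $vT$. ∎

The deployed network need not grow with $T$. The same rule also covers SmoothGrad [20], whose explanation is $\mathbb E\,\nabla p_f(x+sZ)$ with $Z\sim\mathcal N(0,I)$.

**Corollary 1.**

*(a) Let $\varepsilon>0$, and suppose that $\mathbb E_{D_t}(1+|x|)^2\le\bar r^2$ for all $t$. The rule can be modified so that each $f_t$ is an average of $\lceil B^2\bar r^2/(2\varepsilon)\rceil$ candidates. The accuracy guarantee is unchanged, and (2) loses at most a factor of $3$.*

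*(b) If each $D_t$ covers $\rho_t*\mathcal N(0,s^2I)$ with error $\eta$, then the average shift of SmoothGrad explanations under lazy merging is at most $s^{-1}(v/M)(M+\eta)^{1/2}$.*

### 3.3 Bounding the Explanation Shift from Below

The exponent $1/4$ results from taking two square roots, and one might expect one of them to be wasteful. Both turn out to be necessary on the same instance.

**Theorem 2.** *Let $\lambda=1/400$, and let $\rho$ be uniform on $\Omega=[-2,2]\times[1,2]\times[0,1]\times[1,2]$, so that $\kappa(\rho)\le4$. There is an absolute constant $c>0$ with the following property. For all $\delta>0$ and $\varepsilon\ge0$ with $\delta+\varepsilon\le c$, all $\eta>0$ and all $L\ge1$, there exist*

- *datasets $D_0,D_1,\dots$ with inputs of norm at most $5$ and $d(D_{t-1},D_t)\le\delta$, each covering $\rho$ with error $\eta$ for $\mathcal F_{1,L}$, and*
- *bias-free one-hidden-layer ReLU candidates $g_t$ with $P(g_t)=1$,*

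*such that every sequence of networks $f_t$ with $J_t(f_t)\le J_t(g_t)+\varepsilon$ satisfies*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathcal E_\rho(f_{t-1},f_t)\ge c\,\frac{\delta}{(\delta+\varepsilon)^{3/4}}.$$
*The networks $f_t$ may have any depth, width and path-norm. The conclusion also holds for $\lambda=0$ if $P(f_t)\le1$.*

*Proof Idea.* Let $\tau=(\delta+\varepsilon)^{1/4}$. We build two networks whose difference is a sum of about $1/\tau$ ridges, each of width $\tau$ and slope $\tau$. The ridges are disjoint on $\Omega$. There they change gradients by $\tau$, predictions by $\tau^2$, and the loss by only $\tau^4$.

All the ridges pass through one point outside $\Omega$, where their slopes add up to a constant. Moving a $\tau^3$ fraction of the data by a distance $\tau$ near that point therefore decides which network is better. Further data points penalize every network that is not close to a combination of our chosen units. This prevents a deeper network from fitting the moved points locally. ∎

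The theorem holds for every accurate sequence. It therefore applies to randomized rules and to rules that know all future datasets.

### 3.4 Fine-Tuning with Weight Decay

We return to the setting of [1], with a single shift and no special update rule. Let $f_\theta(x)=\sum_ja_j(w_j\cdot x)_+$ have at least $n+1$ hidden units, and let
$$O_D(\theta)=\mathbb E_D\,\ell(f_\theta(x),y)+\gamma|\theta|^2.$$

**Theorem 3.** *Let $\delta=d(D_1,D_2)\le\gamma$, and suppose that $D_1$ covers $\rho$ with error $\eta$ for $\mathcal F_{1/\gamma,1}$. Let $\theta_1$ be any global minimizer of $O_{D_1}$, and let $\theta_2$ satisfy $O_{D_2}(\theta_2)\le O_{D_2}(\theta_1)$. Then*
$$\mathcal E_\rho(f_{\theta_1},f_{\theta_2})\le\sqrt{\frac{\pi\kappa(\rho)}\gamma}\left(\frac\delta\gamma+\eta\right)^{1/4}.$$
*Conversely, take $\gamma=1/800$ and $\rho$ as in Theorem 2. There are pairs of datasets with arbitrarily small $\delta$, and with $\eta\le\delta$, on which every pair of global minimizers has explanation shift at least $c\,\delta^{1/4}$.*

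The condition on $\theta_2$ holds after fine-tuning by any descent method, run for any length of time. It also holds after retraining to optimality from scratch. With more hidden layers, global minimizers under weight decay can jump [21], which is one reason to use an update rule there.

Taken together, the results say the following about explanation shift.

1. At no cost in the objective, it can be held to order $\delta^{1/4}$. The square-root rate suggested by [1] is unattainable without further assumptions.
2. Any fixed tolerance $\varepsilon>0$ makes it linear in the drift, with optimal slope of order $\varepsilon^{-3/4}$.
3. Bounded curvature is not needed for stability, and softplus units cannot improve the optimal rate.
4. SmoothGrad admits the exponent $1/2$ when the data cover the smoothed population. This is consistent with its advantage in the experiments of [1].

## 4 Conclusions

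We have determined, up to constants, the optimal trade-off between dataset drift, training objective and the stability of gradient explanations. For practitioners, the resulting procedure is to retrain as usual, keep the deployed model unless the candidate is better by more than $\varepsilon$, and otherwise deploy their best mixture.

The results have limits. Theorem 1 bounds an average over rounds, so explanations may still move substantially in a round in which the objective improves substantially. Path-norms of practical networks can be large, and we do not claim that the dependence on $B$ and $\kappa$ is optimal. The lower bound applies to networks that pay the same penalty, or respect the same norm budget, as the candidates, and its datasets contain repeated points outside the population. Whether a larger norm budget or a smooth input distribution permits a better exponent is open.

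## A Proofs

We repeatedly use the identity
$$\ell(t',y)-\ell(t,y)=(S(t)-y)(t'-t)+\mathrm{kl}(t,t'),\tag{3}$$
where $\mathrm{kl}(t,t')$ is the relative entropy of $\mathrm{Bernoulli}(S(t))$ with respect to $\mathrm{Bernoulli}(S(t'))$. By Pinsker's inequality and the bound $S'\le1/4$,
$$2(S(t)-S(t'))^2\le\mathrm{kl}(t,t')\le(t-t')^2/8.\tag{4}$$

### A.1 Bounding the prediction shift

**Proof of Lemma 1.** Suppose that $s=0$ minimizes $J_D((1-s)f+sf')$ on $[0,1]$. The derivative at $0$ is then nonnegative:
$$\mathbb E_D[(p_f-y)(f'-f)]+\lambda(P(f')-P(f))\ge0.$$
By (3) and (4),
$$J_D(f')-J_D(f)\ge2\,\mathbb E_D(p_f-p_{f'})^2.\tag{5}$$

After a merge, $J_t(f_t)\le J_t(g_t)<J_t(f_{t-1})-\varepsilon$. This gives the first claim and $G_t>\varepsilon$. Mixtures of $f_t$ and $f_{t-1}$ lie on the segment that was searched, so (5) applies with $f=f_t$ and $f'=f_{t-1}$. This gives the second claim. Finally,
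$$\sum_tG_t=J_0(f_0)-J_T(f_T)+\sum_t\big(J_t(f_{t-1})-J_{t-1}(f_{t-1})\big),$$
and (1) bounds the last sum by $B\delta T$. ∎

**Proof of Lemma 2.** We follow [16]. Let $x_1,\dots,x_m$ be the sample, with $m\ge n/2$, and let $\xi\in\{\pm1\}^m$ be uniform. The contraction principle [22, eq. (4.20)] states that
$$\mathbb E\,\Phi\Big(\sup_{a\in A}\sum_i\xi_i\psi(a_i)\Big)\le\mathbb E\,\Phi\Big(\sup_{a\in A}\xi\cdot a\Big)$$
for bounded $A\subset\mathbb R^m$, convex increasing $\Phi$, and $1$-Lipschitz $\psi$ with $\psi(0)=0$.

Let $A_0=\{(w\cdot x_i+b)_i:|w|+|b|\le1\}$, and let $A_{l+1}$ be the closed convex hull of $\{\pm a_+:a\in A_l\}$. Each $A_l$ contains the all-ones vector, and $A_l\subset A_{l+1}$ for $l\ge1$. We have $\sigma_\beta(t)=\mathbb E(t-Y)_+$, where $Y$ has density $\sigma_\beta''$ and $\mathbb E|Y|=2\sigma_\beta(0)$. By induction, the vector of values of a network $f$ of depth at most $l$ lies in $2P(f)A_l$.

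Put $Z_l=\sup_{a\in A_l}\xi\cdot a$ and $s^2=\sum_i(1+|x_i|^2)$. Symmetry and contraction give $\mathbb Ee^{tZ_{l+1}}\le2\,\mathbb Ee^{tZ_l}$ for $t>0$. Since $Z_0\le|\sum_i\xi_i(x_i,1)|$, the bounded differences inequality gives $\mathbb Ee^{tZ_0}\le e^{ts+t^2s^2/2}$. Applying Jensen's inequality and optimizing $t$, we obtain $\mathbb EZ_L\le s(1+\sqrt{2L\log2})$.

The square is $2$-Lipschitz on $[-1,1]$, and $S$ is $\frac14$-Lipschitz. Symmetrization and contraction therefore give
$$\mathbb E\sup_{f,g\in\mathcal F_{B,L}}\Big[\mathbb E_\rho(p_f-p_g)^2-\frac1m\sum_i(p_f-p_g)^2(x_i)\Big]\le\frac{4Br(1+\sqrt{2L\log2})}{\sqrt m}.$$
By McDiarmid's inequality, the supremum exceeds its mean by at most $\sqrt{\log(1/\zeta)/(2m)}$ with probability at least $1-\zeta$. The sample average is at most $2\,\mathbb E_D(p_f-p_g)^2$, because $m\ge n/2$. ∎

### A.2 Bounding the explanation shift

**Proof of Lemma 3.** Write $\kappa=\kappa(\rho)$. For a $C^1$ function $u$ with bounded gradient, define the seminorm
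$$N(u)=\sup_{\varphi\in\mathcal T}\mathbb E_\rho[\nabla u\cdot\nabla\varphi].$$
By Definition 4, $N(w\cdot x+b)\le\kappa|w|$.

Let $\Gamma\in C^2(\mathbb R)$ be convex, with $0\le\Gamma'\le1$ and $\Gamma''$ bounded. If $\varphi\in\mathcal T$, then $\psi=\Gamma'(u)(1+\varphi)-1$ also lies in $\mathcal T$, and
$$\nabla u\cdot\nabla\psi=\Gamma''(u)(1+\varphi)|\nabla u|^2+\nabla(\Gamma\circ u)\cdot\nabla\varphi\ \ge\ \nabla(\Gamma\circ u)\cdot\nabla\varphi.$$
Hence $N(\Gamma\circ u)\le N(u)$. By induction, $N(f)\le\kappa P(f)$ for every network whose activations are all softplus. We treat such networks first.

Up to an additive constant, $S=(\Gamma_1-\Gamma_2)/4$, where
$$\Gamma_1'(t)=4S'(\min\{t,0\}),\qquad\Gamma_2'(t)=1-4S'(\max\{t,0\}).$$
Both functions satisfy the conditions on $\Gamma$; they are $C^2$ because $S''(0)=0$. Thus $N(p_f)\le N(f)/2$, and $h=p_f-p_g$ satisfies $N(h)\le\kappa(P(f)+P(g))/2$.

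For $s>0$, testing with $\varphi=\frac2\pi\arctan(h/s)$ gives
$$\mathbb E_\rho\frac{s|\nabla h|^2}{s^2+h^2}\le\frac\pi2N(h).$$
By Cauchy–Schwarz, $(\mathbb E_\rho|\nabla h|)^2\le\frac\pi2N(h)\,(s+\mathbb E_\rho h^2/s)$. Letting $s\to\|h\|_{L^2(\rho)}$ yields
$$\mathcal E_\rho(f,g)^2\le\pi\kappa\,\frac{P(f)+P(g)}2\,\|h\|_{L^2(\rho)}.\tag{6}$$

For general networks, replace every ReLU by $\sigma_\beta$ and let $\beta\to\infty$. The path-norms converge, the values converge uniformly, and the gradients remain bounded. The gradients also converge almost everywhere, by induction over the units. Indeed, suppose that a pre-activation satisfies $u_\beta\to u$ and $\nabla u_\beta\to\nabla u$ almost everywhere. Where $u\ne0$, we have $\sigma_\beta'(u_\beta)\to\mathbf 1_{u>0}$. On $\{u=0\}$, the gradients of the Lipschitz functions $u$ and $u_+$ vanish almost everywhere. Since $\rho$ has a density, (6) passes to the limit by dominated convergence. ∎

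**Proof of Theorem 1.** The accuracy guarantee is part of Lemma 1. In a round with a merge, coverage and Lemma 1 give $\mathbb E_{\rho_t}(p_{f_t}-p_{f_{t-1}})^2\le G_t+\eta$. By Lemma 3, the explanation shift in that round is at most $\sqrt{\pi\kappa B}\,(G_t+\eta)^{1/4}$. In every other round it is zero.

Let $U$ be the number of merges. Since $U\le T$ and $U\varepsilon\le\sum_tG_t\le vT$, we have $U\le vT/M$. By Hölder's inequality,
$$\sum_{\text{merges}}(G_t+\eta)^{1/4}\le U^{3/4}(vT+U\eta)^{1/4}\le\frac{vT}M\,(M+\eta)^{1/4}.\qquad∎$$

**Proof of Corollary 1.** (a) Let $m=\lceil B^2\bar r^2/(2\varepsilon)\rceil$. A merge produces a mixture $f$ of at most $m+1$ candidates. Let $\tilde f$ be the average of $m$ independent draws from this mixture. By (3) and (4),
$$\begin{aligned}&J_t(\tilde f)-J_t(f)+2\,\mathbb E_{D_t}(p_{\tilde f}-p_f)^2\\&\qquad\le\mathbb E_{D_t}[(p_f-y)(\tilde f-f)]+\lambda(P(\tilde f)-P(f))+\tfrac14\mathbb E_{D_t}(\tilde f-f)^2.\end{aligned}$$
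The right side has mean at most $B^2\bar r^2/(4m)\le\varepsilon/2$. Its conditional means are explicit, so the draws can be fixed one at a time to make it at most $\varepsilon/2$. Deploy this $\tilde f$ as $f_t$. Then $J_t(f_t)\le J_t(g_t)+\varepsilon/2$.

Since $G=J_t(f_{t-1})-J_t(f)>\varepsilon$, the actual gain satisfies
$$G_t\ge G/2+2\,\mathbb E_{D_t}(p_{f_t}-p_f)^2.$$
Using (5) for $G$ and the inequality $a^2+2b^2\ge\frac23(a+b)^2$, we get $3G_t\ge2\,\mathbb E_{D_t}(p_{f_t}-p_{f_{t-1}})^2$. Also $3G_t>\varepsilon$. The proof of Theorem 1 now applies with $3G_t$ and $3v$, which increases (2) by a factor of at most $3$.

(b) For $h=p_f-p_g$, integration by parts gives $\mathbb E\nabla h(x+sZ)=s^{-1}\mathbb E[h(x+sZ)Z]$. Pairing with a unit vector and applying Cauchy–Schwarz bounds its norm by $s^{-1}(\mathbb E\,h(x+sZ)^2)^{1/2}$. A merge therefore shifts SmoothGrad by at most $s^{-1}(G_t+\eta)^{1/2}$ in expectation over $\rho_t$. Sum over merges as before. ∎

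### A.3 Bounding the explanation shift from below

**Proof of Theorem 2.** Let $\tau=(\delta+\varepsilon)^{1/4}$. We use a constant $K\ge14$, which is fixed in Step 6, and we assume that $\tau$ is sufficiently small in terms of $K$. The letter $C$ denotes absolute constants that do not depend on $K$ or $\tau$. For a measure $\nu$, we write $\nu(f)=\int f\,d\nu$.

**Step 1: the candidates.** Let $k=\lfloor1/(10K\tau)\rfloor$. For $1\le j\le k$ and $l\in\{-1,0,1\}$, define
$$u_j=(\cos jK\tau,\ \sin jK\tau),\qquad u'_l=(\cos l\tau,\ \sin l\tau),$$
$$w_{j,l}=(u_j,u'_l)/\sqrt2,\qquad z_{j,l}(x)=(w_{j,l}\cdot x)_+.$$
Let $W\subset\mathbb R^4$ be the set of unit vectors $w_{j,l}$. Put
$$g_+=\frac1{2k}\sum_j(z_{j,-1}+z_{j,1}),\qquad g_-=\frac1k\sum_jz_{j,0}.$$
Both have path-norm $1$. Write $g_\pm=f_*\pm h$, where
$$f_*=\frac{g_++g_-}2,\qquad h=\frac1{4k}\sum_jH_j,\qquad H_j=z_{j,-1}-2z_{j,0}+z_{j,1}.$$
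We have $|w_{j,\pm1}-w_{j,0}|\le\tau$ and $|w_{j,-1}-2w_{j,0}+w_{j,1}|\le\tau^2$. Therefore
$$\begin{aligned}|H_j(x)|&\le2\tau|x|&&\text{for all }x,\\|H_j(x)|&\le\tau^2|x|&&\text{if its three units are all active or all inactive at }x.\end{aligned}\tag{7}$$

Consider a segment of $\Omega$ parallel to the first axis. On it, $z_{j,l}$ has its kink at $x_1=\xi(jK\tau,l\tau)$, where
$$\xi(\phi,\psi)=-\frac{x_2\sin\phi+x_3\cos\psi+x_4\sin\psi}{\cos\phi}.$$
For $|\phi|,|\psi|\le0.1$, we have $|\xi|\le3/2$ and
$$-\partial_\phi\xi=\frac{x_2+(x_3\cos\psi+x_4\sin\psi)\sin\phi}{\cos^2\phi}\ge\frac12,\qquad-\partial_\psi\xi=\frac{x_4\cos\psi-x_3\sin\psi}{\cos\phi}\in\Big[\frac12,3\Big].$$
The three kinks with index $j$ thus lie within $3\tau$ of $\xi(jK\tau,0)$, and these centres are at least $7\tau$ apart. So the $k$ intervals spanned by the triples are disjoint and have length at most $6\tau$. All $3k$ kinks are at least $\tau/2$ apart.

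By (7), $|h|\le C\tau^2$ outside these intervals, and $|h|\le C\tau^2+C\tau/k$ inside them. Hence
$$\mathbb E_\rho h^2\le C\tau^4+C\tau^3/k\le CK\tau^4.\tag{8}$$

Define two *probe points* and the *response* of a function to them:
$$x^+=(0,0,0,1),\qquad x^-=(0,0,-\tan\tau,1),\qquad R(f)=f(x^+)-f(x^-).$$
Every $z_{j,l}$ vanishes at $x^-$. At $x^+$, only the units $z_{j,1}$ are nonzero, and each equals $\sin\tau/\sqrt2$. Since $|x^+-x^-|\le2\tau$,
$$R(h)=\frac{\sin\tau}{4\sqrt2}\ge\frac\tau6,\qquad|R(z_{j,l})|\le\tau,\qquad|R(f)|\le2\tau P(f).\tag{9}$$

**Step 2: a measure that favours the directions in $W$.** In the first coordinate plane of $\mathbb R^2\times\mathbb R^2$, list the vectors
$$u_1,\quad u_2-u_1,\quad\dots,\quad u_k-u_{k-1}.$$
In the second plane, list $u'_{-1},\ u'_0-u'_{-1},\ u'_1-u'_0$. Define a positive measure $\nu$ as follows.

- For each $q$ in the first list, put mass $|q|/(5\sqrt2)$ at $5q/|q|$.
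- For each $q$ in the second list, put mass $1/(5\sqrt2)$ at $5q$.

The total mass is at most $4.1/(5\sqrt2)\le3/5$. For a unit vector $\omega$,
$$\nu\big((\omega\cdot x)_+\big)=\frac1{\sqrt2}\sum_q(\omega\cdot q)_+.$$

In each list, the polar angles increase and span less than $\pi$. The vectors with $\omega\cdot q>0$ therefore form an initial or a final segment of the list. A nonempty initial segment sums to some $u_j$ or $u'_l$. An empty segment or a proper final segment has a sum of norm at most $0.1$. Thus $\nu((\omega\cdot x)_+)=\omega\cdot w$, where either $w\in W$ or $|w|\le\sqrt{1.01/2}\le3/4$. Since $\operatorname{dist}(\omega,W)\le2$, both cases give
$$\nu\big((\omega\cdot x)_+\big)\le1-\operatorname{dist}(\omega,W)^2/16.\tag{10}$$
For $\omega=w_{j,l}$, summing over the corresponding initial segments shows that the left side is at least $1$. Hence $\nu(z_{j,l})=1$.

We also have
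$$\nu(h^2)\le C\tau^4.\tag{11}$$
Indeed, $h$ vanishes on the first plane. In the second plane, all units are active at the atom $5(0,u'_{-1})$, and the other two atoms have norm at most $5\tau$. So (7) gives $|h|\le C\tau^2$ at each atom.

**Step 3: rigidity at every depth.** Let $\Delta(f)=P(f)-\nu(f)$, so that $\Delta(g_\pm)=0$. We claim that every network has $\Delta(f)\ge0$, and that some linear combination $\bar f$ of the $z_{j,l}$ satisfies
$$\sup_{|x|\le5}|f-\bar f|\le C\Big(\Delta(f)+\sqrt{P(f)\Delta(f)}\Big).\tag{12}$$

We first construct a positive measure $\mu$ on the unit sphere, of mass $|\mu|\le P(f)$, such that
$$-e\,(1+|x|)\le f(x)-F_\mu(x)\le e,\tag{13}$$
where $F_\mu(x)=\int(\omega\cdot x)_+\,d\mu(\omega)$ and $e=P(f)-|\mu|$. The construction follows Definition 1.

- For $\sigma(w\cdot x+b)$, put mass $|w|$ at $w/|w|$, with $\mu=0$ if $w=0$. Then $e=|b|+\sigma(0)$, and (13) holds.
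- For $\sigma(g)$, keep the measure of $g$. Then (13) follows from $g\le\sigma(g)\le g_++\sigma(0)$ and $F_\mu\ge0$.
- For $\sum_ja_jz_j$, take $\mu=\sum_{a_j>0}a_j\mu_j$. Each term with $a_j<0$ lies between $-|a_j|P(z_j)(1+|x|)$ and $0$, and adds $|a_j|P(z_j)$ to $e$.

Integrating the upper bound in (13) against $\nu$ and using (10) gives
$$\Delta(f)\ge\frac25\,e+\frac1{16}\int\operatorname{dist}(\omega,W)^2\,d\mu\ \ge\ 0.$$
Obtain $\bar f$ from $F_\mu$ by moving each $\omega$ to a nearest point of $W$. By Cauchy–Schwarz, $|F_\mu(x)-\bar f(x)|\le4|x|\sqrt{P(f)\Delta(f)}$. Together with (13), this proves (12).

**Step 4: the data.** Let $m=C_2K\tau^3$, where the absolute constant $C_2$ is fixed below. Define probability distributions $Q_\pm$ on labelled points, each with three parts.

- *Anchors:* the measure $d\nu'=\lambda\,d\nu/(1-p_{f_*})$, with label $1$. Since $f_*\le5$ on the support of $\nu$, we have $\nu'\le150\lambda\nu$. Its mass is thus at most $1/4$.
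- *Probes:* mass $m$ at $x^\pm$ with label $1$, and mass $m$ at $x^\mp$ with label $0$.
- *Bulk:* the remaining mass $\alpha\ge2/3$, with $x\sim\rho$ and $y\sim\mathrm{Bernoulli}(p_{f_*}(x))$.

Let $J_\pm$ be the objective under $Q_\pm$, and put $V(t)=\log\cosh(t/2)\in[0,t^2/8]$. The probes contribute
$$m\big[2\log2+V(f(x^+))+V(f(x^-))\big]\mp\frac m2R(f).$$
Expand the other two parts around $f_*$ using (3). The linear term vanishes for the bulk, and equals $-\lambda\nu(f-f_*)$ for the anchors. Therefore
$$J_\pm(f)=\text{const}_\pm+X(f)\mp\frac m2R(f-f_*),\tag{14}$$
where
$$X(f)=\alpha\,\mathbb E_\rho\,\mathrm{kl}(f_*,f)+\nu'\big(\mathrm{kl}(f_*,f)\big)+\lambda\Delta(f)+m\big[V(f(x^+))+V(f(x^-))\big].$$
All four terms of $X$ are nonnegative.

By (4), (8) and (11), $X(g_\pm)\le CK\tau^4+m\tau^2$. So $X(g_\pm)\le C_1K\tau^4$ whenever $C_2\tau\le1$, with an absolute constant $C_1$ that does not depend on $C_2$. Fix $C_2=24(C_1+2)$.

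**Step 5: accurate networks respond to the probes.** Let $B_0=2400$. Suppose that two networks satisfy
$$P(f_\pm)\le B_0,\qquad J_\pm(f_\pm)\le J_\pm(g_\pm)+2\tau^4.\tag{15}$$
By (9) and (14),
$$X(f_\pm)\mp\frac m2R(f_\pm-f_*)\le(C_1+2)K\tau^4-\frac{m\tau}{12}=-\frac{m\tau}{24}.$$
Since $X\ge0$, this gives $\pm R(f_\pm-f_*)\ge\tau/12$. With the last bound in (9), it also gives $X(f_\pm)\le m\tau(B_0+1)$. Writing $\chi=f_+-f_-$, we obtain
$$R(\chi)\ge\tau/6,\qquad\Delta(f_\pm)\le CK\tau^4,\qquad\|p_{f_+}-p_{f_-}\|_{L^2(\rho)}\le C\sqrt K\,\tau^2.\tag{16}$$

**Step 6: the response changes the explanations.** By (12) and (16), there is a combination $\bar\chi=\sum b_{j,l}z_{j,l}$ with
$$\sup_{|x|\le5}|\chi-\bar\chi|\le e_0:=C\sqrt K\,\tau^2.$$
For small $\tau$, we have $R(\bar\chi)\ge\tau/6-2e_0\ge\tau/8$. By (9), $\sum|b_{j,l}|\ge1/8$.

Fix a segment of $\Omega$ parallel to the first axis, and let $\xi$ be the kink of $z_{j,l}$ on it. No other kink lies within $\tau/4$ of $\xi$, so
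$$\big|\bar\chi(\xi+\tfrac\tau4)-2\bar\chi(\xi)+\bar\chi(\xi-\tfrac\tau4)\big|=\frac\tau4\cdot\frac{\cos jK\tau}{\sqrt2}\,|b_{j,l}|\ge\frac\tau8|b_{j,l}|.$$
The same second difference of $\chi$ differs from that of $\bar\chi$ by at most $4e_0$. Its absolute value is at most $\int_{\xi-\tau/4}^{\xi+\tau/4}|\partial_1\chi|$. These $3k$ intervals lie in $[-2,2]$ and have disjoint interiors. Hence
$$\int_{-2}^2|\partial_1\chi|\,dx_1\ge\frac\tau{64}-12ke_0\ge\frac\tau{64}-\frac{C\tau}{\sqrt K}.$$
Fix $K$ so that the right side is at least $\tau/100$. Averaging over segments gives $\mathbb E_\rho|\nabla\chi|\ge\tau/400$.

To pass to probabilities, write
$$\nabla p_{f_+}-\nabla p_{f_-}=S'(f_+)\nabla\chi+\big(S'(f_+)-S'(f_-)\big)\nabla f_-.$$
On $\Omega$, we have $S'(f_+)\ge S'(6B_0)>0$. Since $S'=S(1-S)$, the second term has norm at most $B_0|p_{f_+}-p_{f_-}|$. By (16), its mean is at most $C\sqrt K\tau^2$. So there is an absolute constant $c_1>0$ such that, for small $\tau$, (15) implies
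$$\mathcal E_\rho(f_+,f_-)\ge c_1\tau.\tag{17}$$

**Step 7: finite datasets and the stream.** Form datasets $D_\pm$ of size $n$. Take $\lfloor mn\rfloor$ copies of each labelled probe and $\lfloor n\nu'(\{x\})\rfloor$ copies of each anchor $x$. Fill the remaining places with one i.i.d. sample from the bulk, shared by both datasets.

As $n\to\infty$, the empirical measures converge weakly to $Q_\pm$ almost surely. The losses of networks with $P\le B_0$ are uniformly bounded and uniformly Lipschitz on $\{|x|\le5\}$. By Arzelà–Ascoli, their averages converge uniformly. Using Lemma 2 as well, we can fix $n$ and a sample such that:

- $|J_{D_\pm}(f)-J_\pm(f)|\le\tau^4/2$ whenever $P(f)\le B_0$;
- every dataset of size $n$ containing the bulk sample covers $\rho$ with error $\eta$.

Suppose that $J_{D_\pm}(f_\pm)\le J_{D_\pm}(g_\pm)+\tau^4$. Then $\lambda P(f_\pm)\le\log(1+e^5)+\lambda+\tau^4\le6$, so $P(f_\pm)\le B_0$. Thus (15) holds, and hence so does (17).

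Exchanging the positions of the two groups of probes turns $D_+$ into $D_-$. Therefore
$$d(D_+,D_-)\le4m\tau=4C_2K\tau^4.\tag{18}$$
Slide the probes between these two configurations, back and forth, using $N_0=\lceil4C_2K\tau^4/\delta\rceil$ equal steps in each direction. Each step has drift at most $\delta$. Supply the candidate $g_-$ at $D_-$, and $g_+$ in all other rounds.

Since $\varepsilon\le\tau^4$, (17) and the triangle inequality show that every pass has total explanation shift at least $c_1\tau$. Since $\delta\le\tau^4$, we have $N_0\le5C_2K\tau^4/\delta$. The long-run average shift is therefore at least
$$\frac{c_1\tau}{N_0}\ge\frac{c\,\delta}{\tau^3}=\frac{c\,\delta}{(\delta+\varepsilon)^{3/4}}.$$

Finally, if $P(f_t)\le1=P(g_t)$, then the accuracy condition for $\lambda=0$ implies the one for $\lambda=1/400$. This proves the last assertion. ∎

### A.4 Fine-tuning with weight decay

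**Proof of Theorem 3.** Take $\lambda=2\gamma$, and write $f_i=f_{\theta_i}$ and $J_i=J_{D_i}$. Since $a_j^2+|w_j|^2\ge2|a_j||w_j|$, we have $O_D(\theta)\ge J_D(f_\theta)$. Rescaling the units achieves equality without changing the function or its path-norm. The minimizer $\theta_1$ must therefore have $|a_j|=|w_j|$ for all $j$, and so $O_D(\theta_1)=J_D(f_1)$ for every $D$.

The vector of values of a bias-free one-hidden-layer ReLU network $f$ on the $n$ inputs is $P(f)$ times a convex combination of vectors $\pm((\omega\cdot x_i)_+)_i$ with $|\omega|=1$. By Carathéodory's theorem, $n+1$ of these vectors suffice. Thus $f_1$ minimizes $J_1$ over such networks of all widths, and (5) applies to $f_1$ and $f_2$.

We also have $J_2(f_2)\le O_{D_2}(\theta_2)\le O_{D_2}(\theta_1)=J_2(f_1)$. By (5) and (1),
$$2\,\mathbb E_{D_1}(p_{f_1}-p_{f_2})^2\le J_1(f_2)-J_1(f_1)\le(P(f_1)+P(f_2))\,\delta.$$
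Comparison with the zero network gives $2\gamma P(f_1)\le J_1(f_1)\le\log2$. Since $\delta\le\gamma$,
$$2\gamma P(f_2)\le J_2(f_1)\le\log2+P(f_1)\delta\le\tfrac32\log2.$$
Hence $P(f_1)+P(f_2)\le1/\gamma$. Coverage gives $\mathbb E_\rho(p_{f_1}-p_{f_2})^2\le\delta/\gamma+\eta$, and Lemma 3 proves the upper bound.

For the converse, let $\gamma=1/800$, so that $\lambda=1/400$, and take the datasets $D_\pm$ of Step 7. By the width reduction above, global minimizers on these datasets satisfy $J_{D_\pm}(f_\pm)\le J_{D_\pm}(g_\pm)$. By (17) and (18), their explanation shift is at least $c_1\tau\ge c\,d(D_+,D_-)^{1/4}$.

It remains to arrange $\eta\le\delta$. Applying (1) to $g_+$ gives $d(D_+,D_-)\ge\frac{\lfloor mn\rfloor}{n}R(g_+)\ge\tau^4$ for large $n$. By Lemma 2, taking $n$ large makes the coverage error for $\mathcal F_{1/\gamma,1}$ at most $\tau^4$. ∎
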